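\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\title{Residual Degeneracy in Multidimensional Item Response Models and the Effective Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fisher information matrix of a multidimensional item response model can be degenerate even when the latent dimension is correct and rotations are factored out. Suzuki computed the dimension $\kappa_*$ of this residual degeneracy. Such a rank deficiency is customarily subtracted from the degrees of freedom. We ask how many degrees of freedom maximum likelihood actually spends, and find that the customary correction can have the wrong sign and the wrong order. In a test of $M$ items made of independent blocks, a small unidentified block adds about $\gamma\sqrt M$ effective parameters, where $\gamma$ is a Gaussian width that measures how far its ability scores are left undetermined. When each item measures one of $j$ abilities, every ability with exactly two items has $\gamma>0$, whatever the difficulties. The chi-square test of this loading structure then keeps its level in long tests if and only if $\kappa_*=o(\sqrt j)$. When $\kappa_*$ is proportional to $M$, the degenerate directions interact, and in the symmetric case their cost is given by a Parisi formula.
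\end{abstract}

\section{Introduction}
Item response theory relates answers to test items to abilities that cannot be observed. In the multidimensional two-parameter logistic (2PL) model, an examinee has an ability $\Theta\sim N(0,I_j)$ and gives conditionally independent responses $X_1,\ldots,X_M\in\{-1,1\}$ with
\[
P(X_\ell=1\mid\Theta)=\sigma(a_\ell^\top\Theta-b_\ell),\qquad \sigma(u)=\frac1{1+e^{-u}}.
\]
The discriminations $a_\ell$ and the difficulties $b_\ell$ are estimated from the marginal distribution of the responses. Both AIC \citep{Akaike} and chi-square tests require a count of the parameters that this estimation uses.

Apart from rotations, the model has $d=Mj+M-j(j-1)/2$ parameters. \citet{SuzukiA} showed that the Fisher information matrix $I_*$ has rank $d-\kappa_*$, where $\kappa_*$ may be positive although the dimension $j$ is correct. The simplest source of this residual degeneracy is a \emph{doublet}: two items that share an ability and are unrelated to the rest of the test. A doublet lowers the rank by one, which suggests that it saves one parameter and can be ignored in a long test.

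This paper shows that a doublet costs a number of parameters that grows with the test. Its two discriminations are determined only up to a curve, and the posterior mean of its ability changes along that curve. Every other item has a free loading on this ability. Maximum likelihood therefore selects the point of the curve at which about $M$ loadings fit the noise best. The maximum of a chi-square process with $M$ degrees of freedom exceeds $M$ by an amount of order $\sqrt M$.

\subsection{Previous Research on Degrees of Freedom and Singularity}
The need for three indicators per factor goes back to \citet{AndersonRubin}. For the one-factor 2PL model, \citet{SanMartin} proved that three items suffice. For overparameterized models, \citet{Shapiro} justified degrees of freedom based on the rank of the Jacobian, provided that this rank is locally constant.

Without such regularity, likelihood ratios are governed by tangent cones \citep{Chernoff}, and unidentified parameters lead to maxima of random processes \citep{Davies}. \citet{Hayashi} and \citet{CMZ} studied the failure of the chi-square approximation when too many factors are fitted. The work closest to ours is \citet{Drton}. For the Gaussian one-factor model with a single nonzero correlation, he found a tangent cone swept out by linear spaces as a ratio of loadings runs through an interval. Our Theorem~\ref{thm:cone} carries this geometry over to logistic models with any number of blocks. Our main concern is the size of its effect.

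On the Bayesian side, \citet{SuzukiB} bounded the learning coefficient of the 2PL model. At the correct dimension, his bound is $d/2-\kappa_*/4$. To our knowledge, the effect of residual degeneracy on the maximized likelihood has not been determined.

\subsection{Contributions}
Let $\deff$ be the mean of the large-sample limit of twice the log likelihood ratio between the fitted and the true distribution. It equals $d$ in a regular model. We obtain three results.

First, let the test consist of independent blocks with arbitrary loadings. Suppose that $q$ blocks of bounded size are unidentified or degenerate, and that the others are regular. We prove that
\[
\deff=\rank I_*+\sqrt M\sum_{s=1}^q\gamma_s+O(q\sqrt j),
\]
uniformly in the item parameters. The constant $\gamma_s$ depends only on block $s$. It is positive exactly when the distribution of that block fails to determine the span of its posterior mean abilities.

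Second, when each item measures one ability and each ability has at least two items, we show that $q=\kappa_*$ and that every $\gamma_s$ is positive. We compute $\gamma_s$ for zero difficulties, and we locate the breakdown of the chi-square test at $\kappa_*\asymp\sqrt j$. We also give a constraint that restores the chi-square limit, and the exact learning coefficient.

Third, we treat tests with a positive proportion of doublets, for which the error term above is as large as the main term. The excess is then of order $M^{3/2}$. For identical doublets with zero difficulties, we determine its constant.

Section 2 fixes the setting. Section 3 decomposes the tangent cone, and Section 4 calculates $\deff$. Section 5 treats disjoint column supports, and Section 6 concludes.

\section{Preliminaries}
We first define the effective number of parameters. We then recall what is known about the rank and explain what it leaves open.

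\subsection{Tangent Cones and the Effective Number of Parameters}
Let $A\in\R^{M\times j}$ have rows $a_\ell^\top$, and put $w=(A,b)$. The marginal probability
\[
p(x\mid w)=\E\prod_{\ell=1}^M\sigma\{x_\ell(a_\ell^\top\Theta-b_\ell)\}
\]
is a smooth function of $w$ and depends on $A$ only through $\Sigma=AA^\top$. Fix any $\bar a<\infty$, and call $w$ admissible if $|a_\ell|\le\bar a$ for all $\ell$. The model $\mathcal M$ consists of the distributions with admissible parameters.

The true value $w_*=(B,b_*)$ has $\rank B=j\ge1$, and all rows of $B$ are shorter than $\bar a$. Its distribution is $p_*$. Throughout, we assume that \emph{the dimension $j$ is minimal}: no admissible loading matrix of smaller rank yields $p_*$.

For $n$ examinees, let $l_n$ be the log likelihood and $\hat w$ a maximizer, and set
\[
\Lambda_n:=2\{l_n(\hat w)-l_n(w_*)\}.
\]
Let $K(w)$ be the Kullback--Leibler divergence from $p_*$ to $p(\cdot\mid w)$. Let $\mathcal L$ be the space of functions of $x$ with mean zero under $p_*$, with the covariance as inner product, and let $Z$ be a standard Gaussian vector in $\mathcal L$.

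Consider the limits of $(p_\varepsilon/p_*-1)/\varepsilon$ with $p_\varepsilon\in\mathcal M$. The limits as $\varepsilon\downarrow0$ form the inner tangent cone $\mathcal T^-$. The limits along some sequence $\varepsilon_k\downarrow0$ form the outer tangent cone $\mathcal T^+$. Both cones are closed. For $\mathcal C\subseteq\mathcal L$, write
\[
\Lambda(\mathcal C):=\sup_{T\in\mathcal C}\{2\langle Z,T\rangle-\|T\|^2\}.
\]
We use the following form of Chernoff's theorem.

\begin{lemma}\label{lem:chernoff}
The sequence $\Lambda_n$ is tight. Each of its subsequential limits in distribution can be realized as a variable $\Lambda$ with
$\Lambda(\mathcal T^-)\le\Lambda\le\Lambda(\mathcal T^+)$.
If $\mathcal T^-=\mathcal T^+$, then $(\Lambda_n,2nK(\hat w))$ converges in distribution to $(\Lambda,\Lambda)$.
\end{lemma}
The proof is in Appendix A.

We define $\deff:=\E\Lambda$. The results of Section 4 hold for every subsequential limit. In Section 5 the two cones coincide. There, $\deff$ is the mean of the limit of $\Lambda_n/2+nK(\hat w)$, which is the bias that AIC is meant to correct. In all statements about long tests, $n$ tends to infinity before $M$ does.

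We also need an expansion near independence. Partition the items into blocks $S_1,S_2,\ldots$, and write $\Sigma=\Sigma^{\circ}+H$, where $\Sigma^\circ$ is the block diagonal part. Let $p_s$ be the marginal distribution of block $s$, and set
\[
\xi_s:=\left(-\frac{\partial\log p_s}{\partial b_\ell}\right)_{\ell\in S_s},\qquad Y_\ell:=\frac{1+X_\ell}2.
\]

\begin{lemma}\label{lem:expand}
The following statements hold uniformly on bounded sets of $(\Sigma,b)$.
\begin{enumerate}
\item[(a)] For $\ell\ne m$, $\operatorname{Cov}(Y_\ell,Y_m)=c_{\ell m}\Sigma_{\ell m}$, where $c_{\ell m}$ is bounded below by a positive constant.
\item[(b)] $p=\bigl(\prod_sp_s\bigr)\bigl(1+\sum_{s<t}\xi_s^\top H_{st}\xi_t\bigr)+O(\|H\|^2)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix B.

\subsection{The Results of Suzuki and the Remaining Questions}
We use two results of \citet{SuzukiA}. His Theorem 1, at the correct dimension, splits $\ker I_*$ into the rotation directions and a complement of dimension $\kappa_*$, so that
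\begin{equation}\label{eq:rank}
\rank I_*=Mj+M-\frac{j(j-1)}2-\kappa_*.
\end{equation}
His Corollary 1 concerns a matrix $B$ whose columns have disjoint supports. For every $b_*$, it identifies $\kappa_*$ with the number of columns having one or two nonzero entries.

A column with one nonzero entry can be set to zero after one difficulty is adjusted. It is thus an over-specified dimension, and minimality excludes it. For disjoint supports at the minimal dimension, $\kappa_*$ counts the doublets.

These results give the dimension of the score space at each true parameter value. They leave three questions open. First, does the score space itself move when the true parameter moves? Second, if it does, how much does the likelihood gain from this freedom? Third, do the gains from different degenerate directions add up?

\section{Orthogonal decomposition of the tangent cone}
Fix a partition of the items such that rows of $B$ in different blocks are orthogonal. After a rotation, $B$ is block diagonal. Let block $s$ have $M_s$ items and rank $j_s$, so that $\sum_sj_s=j$.

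The blocks are independent under $p_*$. Let $\mathcal L_s\subseteq\mathcal L$ consist of the functions of block $s$. Then the spaces $\mathcal L_s$ and $\mathcal L_s\otimes\mathcal L_t$ $(s<t)$ are mutually orthogonal in $\mathcal L$. We write $Z_s$ and $Z_{st}$ for the corresponding components of $Z$.

Regard block $s$ as a $j_s$-dimensional model in its own right. Let $\mathcal S_s\subseteq\mathcal L_s$ be the span of its scores at the true value, and let $\kappa_s$ be the dimension of its residual degeneracy. Let $F_s$ be the compact set of admissible pairs $\tau_s=(\Sigma_s,b_s)$ with $\rank\Sigma_s\le j_s$ that give its true distribution. Minimality forces $\rank\Sigma_s=j_s$ on $F_s$.

We call the block \emph{rigid} if $F_s$ is one point and $\kappa_s=0$, and \emph{loose} otherwise. Number the loose blocks $1,\ldots,q$. A block of rank zero is rigid, so $q\le j$.

By Lemma~\ref{lem:expand}(a), every representation of $p_*$ has a block diagonal $\Sigma$. Its blocks have ranks at least $j_s$, and these ranks sum to at most $j$. The set of all true values of $(\Sigma,b)$ is therefore $F=\prod_sF_s$.

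Fix $\tau_s\in F_s$, and write $\Sigma_s=B_sB_s^\top$ with $B_s\in\R^{M_s\times j_s}$. For $\ell,m\in S_s$, the covariance of the $\ell$th entry of $\xi_s$ with $Y_m$ is $-\partial P(Y_m=1)/\partial b_\ell$. This is positive for $\ell=m$ and zero otherwise, so the entries of $\xi_s$ are linearly independent. Gaussian integration by parts gives the posterior mean ability:
\[
\hat\theta_s:=\E_{\tau_s}[\Theta_s\mid X_{S_s}]=B_s^\top\xi_s.
\]
Let $U_s(\tau_s)$ and $V_s(\tau_s)$ be the orthogonal projections of $\mathcal L_s$ onto the spans of the entries of $\hat\theta_s$ and of $\xi_s$, respectively. Set $N_s:=V_s-U_s$. These three projections have ranks $j_s$, $M_s$, and $M_s-j_s$, and they are continuous on $F_s$. The operator
\begin{equation}\label{eq:P}
P_{st}:=U_s\otimes N_t+V_s\otimes U_t=V_s\otimes V_t-N_s\otimes N_t
\end{equation}
is the orthogonal projection onto the space of functions
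\begin{equation}\label{eq:cross}
\xi_s^\top(D_{st}B_t^\top+B_sD_{ts}^\top)\xi_t,\qquad
D_{st}\in\R^{M_s\times j_t},\quad D_{ts}\in\R^{M_t\times j_s}.
\end{equation}
Finally, put
\[
\mathcal S:=\bigoplus_{s>q}\mathcal S_s,\qquad
\mathcal X:=\bigcup_{\tau\in F}\ \bigoplus_{s<t}\ran P_{st}(\tau),\qquad
\nu:=\sum_{s<t}(M_sj_t+M_tj_s-j_sj_t).
\]
Thus $\mathcal X$ is a union of linear spaces, each of dimension $\nu$.

\begin{theorem}[Decomposition of the tangent cone]\label{thm:cone}
We have $\rank I_*=\sum_s\dim\mathcal S_s+\nu$ and $\kappa_*=\sum_s\kappa_s$. Moreover,
\begin{equation}\label{eq:cone}
\mathcal S\oplus\mathcal X\ \subseteq\ \mathcal T^-\ \subseteq\ \mathcal T^+\ \subseteq\
\mathcal S\oplus\mathcal L_1\oplus\cdots\oplus\mathcal L_q\oplus\mathcal X.
\end{equation}
Suppose that each $F_s$, $s\le q$, has a dense subset on which all discriminations are shorter than $\bar a$ and the scores of the block span $\mathcal L_s$. Then the last two inclusions are equalities.
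\end{theorem}

\begin{proof}
Fix $\tau\in F$. Let $A_\varepsilon$ have diagonal blocks $B_s$ and off-diagonal blocks $\varepsilon D_{st}$. Multiplying it by a factor $1-O(\varepsilon^2)$ makes it admissible. The diagonal blocks of $\Sigma$ then change by $O(\varepsilon^2)$. By Lemma~\ref{lem:expand}(b), the tangent vector of this path is the sum over $s<t$ of the functions \eqref{eq:cross}.

In any block whose discriminations are shorter than $\bar a$, we may also move $(B_s,b_s)$ linearly in $\varepsilon$. This adds an arbitrary score of that block to the tangent vector, and proves the first inclusion. It also proves the final assertion once the last inclusion is known, because $\mathcal T^-$ is closed and $P_{st}$ is continuous. At the true value, the same computation gives the formula for $\rank I_*$. Applying \eqref{eq:rank} to the whole test and to each block then gives $\kappa_*=\sum_s\kappa_s$.

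For the last inclusion, suppose that $(p_k/p_*-1)/\varepsilon_k\to T$, where $p_k\in\mathcal M$ has parameters $(\Sigma_k,b_k)$. The marginal success probabilities converge, so $b_k$ is bounded. Lemma~\ref{lem:expand}(a) gives $H_k=O(\varepsilon_k)$. Along a subsequence, $(\Sigma_k,b_k)\to\tau\in F$ and $H_k/\varepsilon_k\to H$. By Lemma~\ref{lem:expand}(b),
\[
T=\sum_sT_s+\sum_{s<t}\xi_s^\top H_{st}\xi_t,
\]
where $\xi_s$ is evaluated at $\tau_s$ and $T_s\in\mathcal L_s$ is the tangent vector of the marginal distributions of block $s$.

Choose $j_s$ linearly independent rows of each $B_s$, and let $J$ be the resulting set of $j$ items. For large $k$, the matrix $\Sigma_k[J,J]$ is invertible. Since $\rank\Sigma_k\le j$,
\[
\Sigma_k=\Sigma_k[\cdot,J]\,\Sigma_k[J,J]^{-1}\,\Sigma_k[J,\cdot].
\]
Put $R_k:=\Sigma_k^\circ[\cdot,J]\,\Sigma_k^\circ[J,J]^{-1}$. Expanding in $H_k$ yields
\begin{equation}\label{eq:schur}
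\Sigma_k^\circ+H_k=R_k\Sigma_k^\circ[J,\cdot]
+\bigl\{H_k[\cdot,J]R_k^\top+R_kH_k[J,\cdot]-R_kH_k[J,J]R_k^\top\bigr\}+O(\varepsilon_k^2).
\end{equation}
The first term on the right is block diagonal, with positive semidefinite blocks of rank $j_s$. The term in braces has zero diagonal blocks. The limit of $R_k$ is block diagonal, and its $s$th block has the same column space as $B_s$. Dividing the off-diagonal blocks of \eqref{eq:schur} by $\varepsilon_k$ therefore shows that $\xi_s^\top H_{st}\xi_t$ has the form \eqref{eq:cross}.

The diagonal blocks of \eqref{eq:schur} show that block $s$ of $\Sigma_k$ may be replaced by a matrix of rank $j_s$ without changing $T_s$. If the block is rigid, these matrices converge to the true one. Positive semidefinite matrices of rank $j_s$ form a manifold, namely the loading matrices of full rank modulo rotations. The condition $\kappa_s=0$ says that $(\Sigma_s,b_s)\mapsto p_s$, restricted to rank $j_s$, is an immersion at the true value. Hence $T_s\in\mathcal S_s$.
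\end{proof}

\section{Calculation of $\deff$}
Suppose that every loose block has at most $\bar M$ items. In this section, $C$ and the constants in $O(\cdot)$ depend only on $\bar M$.

Let $G$ be a symmetric matrix on $\mathcal L_s$ whose entries on and above the diagonal are independent centered Gaussians. In an orthonormal basis, their variances are $2$ on the diagonal and $1$ off it. Define the \emph{width} of block $s$ by
\[
\gamma_s:=\E\max_{\tau_s\in F_s}\tr\{U_s(\tau_s)G\}.
\]
If $U_s$ is constant, then $\gamma_s=0$. If it takes two values $U\ne U'$, then $\gamma_s\ge\frac12\E|\tr\{(U-U')G\}|>0$. Thus
\begin{equation}\label{eq:positive}
\gamma_s>0\quad\Longleftrightarrow\quad\text{the span of the entries of $\hat\theta_s$ is not constant on $F_s$}.
\end{equation}

\begin{lemma}\label{lem:wishart}
Let $W$ be a standard Wishart matrix on $\mathcal L_s$ with $k\ge0$ degrees of freedom, where $s\le q$. Then
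\[
\E\max_{\tau_s\in F_s}\tr\{U_s(\tau_s)(W-kI)\}=\gamma_s\sqrt k+O(1).
\]
\end{lemma}
The proof is in Appendix C.

We also use a consequence of the theorem of \citet{Latala}. If a $q\times q$ matrix has independent centered entries with uniformly bounded fourth moments, then its expected operator norm is $O(\sqrt q)$.

\begin{theorem}[Formula for $\deff$]\label{thm:main}
For all $M$, $j$, and $q$, and for all item parameters as above,
\begin{equation}\label{eq:main}
\boxed{\ \Bigl|\deff-\rank I_*-\sqrt M\sum_{s=1}^q\gamma_s\Bigr|\le Cq\sqrt j\ }
\end{equation}
and
\begin{equation}\label{eq:lower}
\deff-\rank I_*\ge\frac12\sqrt{M-j}\sum_{s=1}^q\gamma_s-Cq.
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau_*\in F$ be the true value, and define
\[
Q(\tau):=\sum_{s<t}\|P_{st}(\tau)Z_{st}\|^2,\qquad \Delta:=\max_{\tau\in F}Q(\tau)-Q(\tau_*).
\]
Each $Q(\tau)$ has the distribution $\chi^2_\nu$. By Lemma~\ref{lem:chernoff} and \eqref{eq:cone},
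\[
0\le\Lambda-\Lambda(\mathcal S)-\max_\tau Q(\tau)\le\sum_{s\le q}\|Z_s\|^2.
\]
Since $\dim\mathcal L_s<2^{\bar M}$ for $s\le q$, it follows that $\deff-\rank I_*=\E\Delta+O(q)$.

Collect the rigid blocks under the index $0$, taking direct sums of their spaces and projections. Put $j_0:=\rank U_0\le j$ and $k_0:=\rank N_0$. Pairs of rigid blocks contribute terms to $Q$ that do not depend on $\tau$. Hence $\E\Delta=\E\max_\tau\mathcal H(\tau)$, where
\[
\mathcal H(\tau):=\sum_{0\le t<s\le q}\bigl(\|P_{st}Z_{st}\|^2-\rank P_{st}\bigr).
\]
View $Z_{st}$ as a matrix whose rows correspond to $\mathcal L_s$ and whose columns correspond to $\mathcal L_t$. By \eqref{eq:P},
\begin{equation}\label{eq:pair}
\|P_{st}Z_{st}\|^2=\tr(U_sZ_{st}N_tZ_{st}^\top)+\tr(V_sZ_{st}U_tZ_{st}^\top).
\end{equation}
Split $\mathcal H=\mathcal H_1+\mathcal H_2+\mathcal H_3$. Here $\mathcal H_1$ and $\mathcal H_2$ collect the centered first and second terms of \eqref{eq:pair} with $t=0$, and $\mathcal H_3$ collects all terms with $t\ge1$.

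The maximum of $\mathcal H_1$ can be taken separately in each $\tau_s$. Lemma~\ref{lem:wishart} gives
\[
\E\max\mathcal H_1=\sqrt{k_0}\sum_{s\le q}\gamma_s+O(q).
\]
We have $0\le M-k_0\le j+\bar Mq\le Cj$ and $\gamma_s\le C$. Replacing $k_0$ by $M$ therefore costs $O(q\sqrt j)$. Each matrix $Z_{s0}U_0Z_{s0}^\top$ is Wishart with $j_0$ degrees of freedom, so $\E\max|\mathcal H_2|\le Cq\sqrt j$.

Write out the traces in $\mathcal H_3$ in orthonormal bases, padding smaller blocks with zeros. This gives a bounded number of sums of the form
\[
\sum_{1\le t<s\le q}u_s(\tau_s)\,v_t(\tau_t)\,
\bigl\{Z_{st}[e,f]\,Z_{st}[e',f']-\E\bigl(Z_{st}[e,f]\,Z_{st}[e',f']\bigr)\bigr\}.
\]
The indices $e,e',f,f'$ are fixed, and $u_s,v_t\in[-1,1]$ are entries of projections. In absolute value, each sum is at most $q$ times the operator norm of a matrix with independent centered entries. Lata{\l}a's bound gives $\E\max|\mathcal H_3|\le Cq^{3/2}\le Cq\sqrt j$. This proves \eqref{eq:main}.

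For \eqref{eq:lower}, we choose $\tau_1,\ldots,\tau_q$ one after another. At step $s$, form
\[
W_s:=\sum_{0\le t<s}Z_{st}N_tZ_{st}^\top,\qquad W_s':=\sum_{0\le t<s}Z_{st}U_tZ_{st}^\top,
\]
and choose $\tau_s$ to maximize $\tr(U_sW_s)$. The earlier choices do not involve these $Z_{st}$, and $N_tU_t=0$. Conditionally on the earlier steps, $W_s$ and $W_s'$ are therefore independent Wishart matrices. The first has $k_s:=k_0+\sum_{1\le t<s}(M_t-j_t)$ degrees of freedom. The centered term containing $W_s'$ has mean zero, so
\[
\E\Delta\ge\sum_{s\le q}\gamma_s\sqrt{k_s}-Cq.
\]
The reverse order of the blocks gives the same bound with numbers $k_s'$ such that $k_s+k_s'\ge M-j-\bar M$. Averaging the two bounds proves \eqref{eq:lower}.
\end{proof}

In particular, fix $j$ and the loose blocks, and lengthen the rigid part of the test. By \eqref{eq:positive}, the difference $\deff-\rank I_*$ stays bounded if every span of posterior means is determined. Otherwise it grows like $\sqrt M$.

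For $\Theta\sim N(0,1)$, define the strictly increasing function
\[
h(a):=\E[\Theta\tanh(a\Theta/2)].
\]
An item with $a_\ell\ne0$ and $b_\ell=0$ satisfies $\E[\Theta X_\ell]=h(|a_\ell|)\,a_\ell/|a_\ell|$ in any dimension.

\begin{example}[Three items on two abilities]
Consider a block with zero difficulties and three discrimination vectors of length $a$ at mutual angles $2\pi/3$. Its three covariances are negative, so it has no representation of rank one.

With zero difficulties, the distribution is invariant under $x\mapsto-x$ and is determined by the three pair moments. Let $\psi(t,u,c)$ be the pair moment of two items with lengths $t,u$ and cosine $c$. It is odd in $c$. For $0<c<1$, differentiation under the expectation shows that all three of its partial derivatives are positive.

The vectors $(t,0)$ and $u(-c,\pm\sqrt{1-c^2})$ give the true distribution whenever
\[
\psi(u,u,1-2c^2)=\psi(t,u,c)=\psi(a,a,1/2).
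\]
For $u$ slightly larger than $a$, these equations have a solution with $c>1/2$ and $t<a$. The function $X_1+X_2+X_3$ is orthogonal to both posterior means exactly when $h(t)=2c\,h(u)$. This holds at the true value and fails at the new solution. By \eqref{eq:positive}, the block has positive width.
\qed
\end{example}

\section{Disjoint column supports}
In this section, every row of $B$ has exactly one nonzero entry, and every column has at least two. The blocks are the column supports. By reversing the scoring of items if necessary, we take all nonzero loadings to be positive.

For a doublet with zero difficulties and responses $X_1,X_2$, put $\rho:=\E[X_1X_2]$. Let $\underline a\in(0,\bar a)$ solve $\E[\tanh(\bar a\Theta/2)\tanh(\underline a\Theta/2)]=\rho$. Define the angle $\phi\in(0,\pi)$ by
\begin{equation}\label{eq:phi}
\tan\frac\phi2=\sqrt{\frac{1+\rho}{1-\rho}}\ \frac{h(\bar a)-h(\underline a)}{h(\bar a)+h(\underline a)}.
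\end{equation}

\begin{theorem}[The width of a doublet]\label{thm:doublet}
For arbitrary $b_*$, the dimension $j$ is minimal and the loose blocks are exactly the $\kappa_*$ doublets. Moreover, $\mathcal T^-=\mathcal T^+$ and $\deff-\rank I_*=\E\Delta$. Every doublet has $\gamma_s>0$. If its difficulties are zero, then $V_s$ is constant on $F_s$ and
\[
\boxed{\ \gamma_s=\frac{\phi+\sin\phi}{\sqrt{2\pi}}\ }
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:expand}(a), every representation of $p_*$ has a block diagonal $\Sigma$ with positive entries inside each block. Hence $j$ is minimal, and the points of $F_s$ can be described by positive scalar loadings.

Fix the marginal success probabilities, so that each $b_\ell$ becomes a smooth function of $a_\ell$. Write $\sigma_\ell$ and $\sigma_\ell'$ for $\sigma$ and $\sigma'$ evaluated at $a_\ell\Theta-b_\ell$. Then $db_\ell/da_\ell=\E[\Theta\sigma_\ell']/\E\sigma_\ell'$. For two items in one block, the joint success probability $\pi(a_\ell,a_m)$ satisfies
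\[
\frac{\partial\pi}{\partial a_\ell}
=\E\left[\Bigl(\Theta-\frac{\E[\Theta\sigma_\ell']}{\E\sigma_\ell'}\Bigr)\sigma_\ell'\sigma_m\right]>0.
\]
Indeed, this is a positive multiple of the covariance of two increasing functions of $\Theta$ under the weight $\sigma_\ell'$. It is the inequality $w_{\ell m}>0$ in the proof of Suzuki's Corollary 1.

Compare two points of $F_s$. For each pair of items, the two loadings either both stay fixed or move in opposite directions. With three or more items, all loadings must stay fixed, as is known from \citet{SanMartin}. Suzuki's corollary gives $\kappa_s=0$, so such a block is rigid.

For a doublet, $\pi(a_1,0)$ is below the true joint probability and $\pi(\bar a,\bar a)$ is above it. Therefore $F_s$ is the graph of a strictly decreasing continuous function. It runs from $(\underline a_1,\bar a)$ to $(\bar a,\underline a_2)$, where $0<\underline a_1,\underline a_2<\bar a$. Since $\partial\pi/\partial a_1>0$, the scores span the three-dimensional space $\mathcal L_s$ at every point of $F_s$. Theorem~\ref{thm:cone} now gives
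\[
\mathcal T^-=\mathcal T^+=\bigoplus_s\mathcal S_s\oplus\mathcal X,
\qquad\text{and hence}\qquad \deff-\rank I_*=\E\Delta.
\]

Given $Y=y$, the posterior density of the doublet's ability is proportional to $e^{(a_1y_1+a_2y_2)\theta}$ times a function that does not depend on $y$. Its mean $\hat\theta(y)$ is thus strictly increasing in $a_1y_1+a_2y_2$. The ratio
\[
\frac{\hat\theta(1,0)-\hat\theta(0,1)}{\hat\theta(1,1)-\hat\theta(0,0)}
\]
depends only on the span of $\hat\theta$ and has the sign of $a_1-a_2$. This sign differs at the two ends of $F_s$. By \eqref{eq:positive}, $\gamma_s>0$.

If the true difficulties are zero, they are zero throughout $F_s$. The entries of $\xi_s$ are then odd functions of $x$, so $\ran V_s$ is the fixed plane spanned by $X_1$ and $X_2$. In the orthonormal basis $(X_1\pm X_2)/\sqrt{2(1\pm\rho)}$, the coordinates of $\hat\theta$ are $\{h(a_1)\pm h(a_2)\}/\sqrt{2(1\pm\rho)}$. Along $F_s$, its polar angle increases from $-\phi/2$ to $\phi/2$. On this plane, therefore,
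\begin{equation}\label{eq:spin}
U_s=\frac12\begin{bmatrix}1+\cos\omega&\sin\omega\\ \sin\omega&1-\cos\omega\end{bmatrix},
\qquad |\omega|\le\phi.
\end{equation}
Let $\mathcal A_\phi$ be the arc formed by the vectors $\eta=(\cos\omega,\sin\omega)^\top$ with $|\omega|\le\phi$. Then
\[
\tr(U_sG)=\frac{G_{11}+G_{22}}2+\eta^\top g,\qquad g:=\Bigl(\frac{G_{11}-G_{22}}2,\ G_{12}\Bigr)^\top.
\]
For any rotation invariant vector $g$ in the plane, averaging over its angle gives
\begin{equation}\label{eq:arc}
\E\max_{\eta\in\mathcal A_\phi}\eta^\top g
=\frac{\E|g|}{2\pi}\Bigl(2\phi+2\int_0^{\pi-\phi}\cos u\,du\Bigr)
=\frac{\phi+\sin\phi}2\,\E|g_2|.
\end{equation}
Here $g$ is standard normal, so $\E|g_2|=\sqrt{2/\pi}$.
\end{proof}

\begin{example}[Groups of $M-2$ and two items]
Let $j=2$ and $M\ge5$, and let the doublet have zero difficulties. Example 2 of \citet{SuzukiA} is of this form, with $M=5$. We have $\rank I_*=3M-2$.

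The only part of $Q$ that varies with $\tau$ is $\tr(U_1W)$, where $W$ is Wishart with $M-3$ degrees of freedom. Apply \eqref{eq:arc} with $W$ in place of $G$. Since $\E|W_{12}|=\sqrt{2/\pi}\,\E\chi_{M-3}$, we obtain the exact value
\[
\deff=3M-2+\frac{\phi+\sin\phi}{\sqrt\pi}\,\frac{\Gamma((M-2)/2)}{\Gamma((M-3)/2)}.
\]
As $\rho\to0$, \eqref{eq:phi} gives $\phi\to\pi/2$, so $\gamma_1\to(2+\pi)/\sqrt{8\pi}\approx1.03$ for every $\bar a$. In a test of 100 items, a weak doublet thus lowers the rank from 299 to 298 and raises $\deff$ to about 308.
\qed
\end{example}

The excess is comparable to the standard deviation of a chi-square statistic, so it affects tests. For $j\ge2$, consider testing the true zero pattern of the loading matrix against $\mathcal M$. Counting parameters and comparing ranks both give $\nu=(j-1)(M-j/2)$ degrees of freedom. Let $r$ be the limit, as $n\to\infty$, of the rejection probability of the $\chi^2_\nu$ likelihood ratio test at level $\alpha\in(0,1)$.

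\begin{corollary}[Validity of the chi-square test]\label{cor:test}
Consider a sequence of tests with $j\ge2$ and $M\to\infty$, in which the widths of the doublets are bounded away from zero. Then $\deff-\rank I_*\asymp\kappa_*\sqrt M$, and
\[
\boxed{\ r\to\alpha\quad\Longleftrightarrow\quad\kappa_*/\sqrt j\to0\ }
\]
If $\kappa_*/\sqrt j\to\infty$, then $r\to1$.
\end{corollary}

\begin{proof}
The null model is the product of the block models, and its tangent cone is $\bigoplus_s\mathcal S_s$. The argument of Appendix A, applied to both models at once, shows that the test statistic converges to $Q(\tau_*)+\Delta$.

Since $M\ge2j$, we have $\nu\asymp jM$, and Theorem~\ref{thm:main} gives $\E\Delta\asymp\kappa_*\sqrt M$. Also, $(Q(\tau_*)-\nu)/\sqrt{2\nu}$ is asymptotically standard normal. If $\kappa_*/\sqrt j\to0$, then $\Delta/\sqrt\nu\to0$ in probability, and $r\to\alpha$.

The variable $\Delta$ depends only on the component $Z'$ of $Z$ in the spaces $\mathcal L_s\otimes\ran V_0$ and $\mathcal L_s\otimes\mathcal L_t$, where $s$ and $t$ are distinct doublets. These spaces have total dimension at most $3\kappa_*M$. Moreover, $\Delta$ is a maximum of quadratic forms of operator norm at most one, so its gradient has norm at most $2\|Z'\|$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\Delta\le12\kappa_*M$.

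Hence $\Delta/\E\Delta\to1$ in probability whenever $\kappa_*\to\infty$. In that case, $\liminf r>\alpha$ if $\kappa_*/\sqrt j$ is bounded away from zero, and $r\to1$ if it diverges.

It remains to consider a subsequence on which $\kappa_*\ge1$ and $j$ are bounded. Since $\gamma_1$ is bounded below, we can change the first coordinate of $\tau_*$ to obtain a point $\tau'$ for which $\|U_1(\tau')-U_1(\tau_*)\|_F$ is bounded below. By \eqref{eq:P}, the correlation of $Q(\tau_*)$ and $Q(\tau')$ is at most
\[
1-\frac{k_0}{2\nu}\,\|U_1(\tau')-U_1(\tau_*)\|_F^2,
\]
which is bounded away from one. The two quadratic forms have operator norm one, and $\nu\to\infty$. Along a further subsequence, their standardized versions therefore converge to a bivariate normal vector with correlation less than one. Its maximum exceeds the upper $\alpha$ point of $N(0,1)$ with probability greater than $\alpha$.
\end{proof}

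The excess comes entirely from maximizing over $F$. It disappears if we fix a point of $F$ or average over $F$. Recall that the learning coefficient is the exponent with which the prior mass of $\{K\le\varepsilon\}$ vanishes \citep{Watanabe}.

\begin{corollary}[When the rank is the correct count]\label{cor:fix}
\leavevmode
\begin{enumerate}
\item[(a)] Impose $|a_\ell|=|a_m|$ on each doublet $\{\ell,m\}$. The constrained model contains $p_*$, and its likelihood ratio $\Lambda_n$ converges to the chi-square distribution with $d-\kappa_*$ degrees of freedom.
\item[(b)] For a positive continuous prior density, the learning coefficient of $\mathcal M$ is $(d-\kappa_*)/2$. This is $\kappa_*/4$ below the bound of \citet{SuzukiB}.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Each curve $F_s$ meets the diagonal $a_1=a_2$ exactly once, at an interior point. The constrained scores there still span $\mathcal L_s$, because $d\pi(a,a)/da>0$. The off-diagonal blocks $\varepsilon D_{st}$ in the proof of Theorem~\ref{thm:cone} change the row lengths only by $O(\varepsilon^2)$, and rescaling the rows restores the constraint. That proof therefore applies with $F$ reduced to one point. Both tangent cones equal a linear space of dimension $\sum_s\dim\mathcal S_s+\nu=d-\kappa_*$.

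(b) Continue the curves $F_s$ slightly beyond their ends. Together with rotations, they make the zero set of $K$ a smooth manifold of dimension $j(j-1)/2+\kappa_*$. At each of its points, the Hessian of $K$ is the Fisher information matrix. By Suzuki's results, its kernel has exactly this dimension. Hence $K$ is locally comparable to the squared distance from the manifold, and the prior mass of $\{K\le\varepsilon\}$ is of order $\varepsilon^{(d-\kappa_*)/2}$.
\end{proof}

We turn to the third question of Section 2.2. When $\kappa_*$ is proportional to $M$, the loadings of the doublets on one another's abilities are no longer negligible.

Let $\lambda\in[0,1]$, and let $\Omega$ be a finite nonempty set of unit vectors in $\R^2$. For a nondecreasing step function $\mu:[0,1)\to[0,\infty)$ with finitely many steps, let $\Phi$ solve
\[
\partial_u\Phi+\frac\lambda4\bigl(\partial_{z_1}^2\Phi+\partial_{z_2}^2\Phi+\mu(u)|\nabla_z\Phi|^2\bigr)=0,
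\qquad \Phi(1,z)=\max_{\eta\in\Omega}\eta^\top z.
\]
On each step of $\mu$, the solution is given by the Cole--Hopf transformation. With $g\sim N(0,I_2)$, set
\[
\mathcal P_\Omega(\mu):=\E\,\Phi\bigl(0,\sqrt{1-\lambda/2}\;g\bigr)-\frac\lambda4\int_0^1u\,\mu(u)\,du.
\]
Let $g_s\in\R^2$ and $G_{st}\in\R^{2\times2}$ have independent standard normal entries, and define
\[
\mathcal G_q(\eta):=\sqrt{1-\frac\lambda2}\sum_{s=1}^qg_s^\top\eta_s+\sqrt{\frac\lambda{4q}}\sum_{s,t=1}^q\eta_s^\top G_{st}\eta_t.
\]
Its covariance is $q\{(1-\lambda/2)R+\lambda R^2/4\}$, a convex function of the overlap $R=q^{-1}\sum_s\eta_s^\top\eta_s'$. We use the Parisi formula for vector spins \citep{Panchenko}, in the form for general convex covariances given by \citet{ChenMourrat}. For this model it states that, for every $\beta>0$,
\begin{equation}\label{eq:parisi}
\lim_{q\to\infty}\frac1{\beta q}\E\log\sum_{\eta\in\Omega^q}e^{\beta\mathcal G_q(\eta)}=\inf_{\mu\le\beta}\mathcal P^\beta_\Omega(\mu).
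\end{equation}
Here $\mathcal P_\Omega^\beta$ is defined like $\mathcal P_\Omega$, with the terminal condition $\beta^{-1}\log\sum_{\eta\in\Omega}e^{\beta\eta^\top z}$.

\begin{theorem}[Many doublets]\label{thm:parisi}
Suppose that all doublets have zero difficulties and the same angle $\phi$, and let $\gamma$ be their common width. If $\kappa_*\to\infty$ and $\kappa_*/(M-j)\to\lambda$, then
\[
\boxed{\ \frac{\deff-\rank I_*}{\kappa_*\sqrt{M-j}}\ \longrightarrow\
\sup_{\Omega\subset\mathcal A_\phi\ \mathrm{finite}}\ \inf_\mu\ \mathcal P_\Omega(\mu)\ }
\]
The limit lies between $\sqrt{1-\lambda/2}\,\gamma$ and $\gamma$.
\end{theorem}

The passage to Gaussian couplings below follows the universality argument for spin glasses \citep{CarmonaHu}. The zero-temperature functional is modeled on that of \citet{AuffingerChen}.

\begin{proof}
Write $q=\kappa_*$ and $D=M-j$, so that $k_0=D-q$. By \eqref{eq:spin}, we may parameterize $\tau_s$ by $\eta_s\in\mathcal A_\phi$.

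The projections $V_s$ are constant. Use the first form in \eqref{eq:P} for $t=0$ and the second for $t\ge1$. After centered terms that do not depend on $\eta$ are discarded, $\mathcal H$ becomes
\begin{equation}\label{eq:ham}
\sum_{s=1}^q\sum_{k=1}^{D-q}\bigl(z_{sk}^\top U_sz_{sk}-1\bigr)
-\sum_{1\le t<s\le q}\bigl\{z_{st}'^\top(N_s\otimes N_t)z_{st}'-1\bigr\},
\end{equation}
where $z_{sk}\in\R^2$ and $z_{st}'\in\R^4$ are independent standard normal vectors. By Theorem~\ref{thm:doublet}, $\deff-\rank I_*$ is the expected maximum of \eqref{eq:ham}.

First we discretize. Expression \eqref{eq:ham} is a polynomial of degree two in $\eta$. Each linear coefficient has expected size $O(\sqrt D)$. By Lata{\l}a's bound, the matrix of the quadratic part has expected norm $O(\sqrt q)$. Restricting every $\eta_s$ to a $\delta$-net $\Omega$ of $\mathcal A_\phi$ therefore lowers the expected maximum by at most $C\delta q\sqrt D$.

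Next, fix $\Omega$. There are at most $qD$ summands in \eqref{eq:ham}. Each is a linear function, with bounded coefficients, of its own matrix $zz^\top-I$. Replace these matrices one at a time by Gaussian matrices with the same covariance. The soft maximum $\beta^{-1}\log\sum_{\Omega^q}e^{\beta\mathcal H}$ has third derivatives $O(\beta^2)$, so each replacement changes its mean by $O(\beta^2)$. It differs from the maximum by at most $\beta^{-1}q\log|\Omega|$. With $\beta=D^{-1/3}$, the expected maximum changes by $O(qD^{1/3})$ in total.

Put $c_s:=\eta_s^\top\eta_s'$. By \eqref{eq:spin}, $\tr(U_sU_s')=\tr(N_sN_s')=(1+c_s)/2$. The resulting Gaussian process therefore has covariance
\[
(D-q)\sum_s(1+c_s)+\frac12\sum_{t<s}(1+c_s)(1+c_t).
\]
Up to a centered term that does not depend on $\eta$, it has the law of
\[
\sqrt{D-\frac{q+1}2}\sum_sg_s^\top\eta_s+\frac12\sum_{s\ne t}\eta_s^\top G_{st}\eta_t.
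\]
Since $q/D\to\lambda$, the expected uniform distance between this process and $\sqrt D\,\mathcal G_q$ is $o(q\sqrt D)$.

Finally, on each side of \eqref{eq:parisi}, replacing the soft maximum by the maximum changes the value by at most $\beta^{-1}\log|\Omega|$. On the right side, this holds because $\Phi$ is monotone in its terminal condition and commutes with the addition of constants. Letting $\beta\to\infty$ gives
\[
\frac1q\,\E\max_{\Omega^q}\mathcal G_q\longrightarrow\inf_\mu\mathcal P_\Omega(\mu).
\]
Letting $\delta\to0$ proves the formula. The choice $\mu=0$ gives the upper bound $\gamma$, by \eqref{eq:arc}. Choosing $\eta$ to maximize only the linear part of $\mathcal G_q$ gives the lower bound.
\end{proof}

\section{Conclusions and Future Work}
We asked how many degrees of freedom the multidimensional 2PL model uses when its dimension is correct but its information matrix has residual degeneracy. For tests made of independent blocks whose loose blocks are small, the answer is
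\[
\deff=d-\kappa_*+\sqrt M\sum_{s=1}^q\gamma_s+O(q\sqrt j).
\]
The rank records the dimension of the score space. The widths record how that space turns as the true parameter moves, and in a long test this second effect is the larger one.

For disjoint column supports, every residual direction has positive width. It removes one degree of freedom from the Bayesian penalty and adds order $\sqrt M$ to the maximum likelihood bias. The chi-square test of the loading structure is valid in long tests exactly when $\kappa_*=o(\sqrt j)$. With a fixed number of abilities, a single doublet therefore distorts the level however many other items are added. One equality constraint per doublet removes the distortion.

Several questions remain. For general loose blocks, we have not decided whether a nontrivial set $F_s$ always has positive width. For many doublets with nonzero difficulties, Theorem~\ref{thm:main} gives the order of the excess but not its constant, because the projections $V_s$ may also move. Finally, our limits let the number of examinees grow first and keep the discriminations bounded. It would be useful to know how large a sample is needed before the excess appears.

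\appendix

\section*{Appendix A: Proof of Lemma~\ref{lem:chernoff}}
\begin{proof}
Let $\bar p_n$ be the empirical distribution. Then $Z_n:=\sqrt n(\bar p_n/p_*-1)$ converges in distribution to $Z$. Any distribution whose likelihood is at least that of $p_*$ is no farther from $\bar p_n$ in Kullback--Leibler divergence. It therefore lies within $O_P(n^{-1/2})$ of $p_*$. The admissible parameters of such distributions form a compact set with probability tending to one. Hence $\hat w$ exists with probability tending to one, and $\hat T_n:=\sqrt n\{p(\cdot\mid\hat w)/p_*-1\}$ is tight.

For $p=p_*(1+T/\sqrt n)$, with $T$ and $Z_n$ bounded, Taylor expansion gives
\[
2\{l_n(p)-l_n(p_*)\}=2\langle Z_n,T\rangle-\|T\|^2+O(n^{-1/2}),\qquad
2nK(p)=\|T\|^2+O(n^{-1/2}).
\]
Pass to a subsequence along which $(Z_n,\hat T_n)$ converges in distribution. By Skorokhod's representation, we may assume that it converges almost surely to $(Z,\hat T)$. Then $\hat T\in\mathcal T^+$, and $\Lambda_n$ converges to $\Lambda:=2\langle Z,\hat T\rangle-\|\hat T\|^2$. Comparing $\hat w$ with a path tangent to any $T\in\mathcal T^-$ shows that $\Lambda\ge\Lambda(\mathcal T^-)$.

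If the two cones coincide, then $\hat T$ maximizes the quadratic function along its own ray. Thus $\langle Z,\hat T\rangle=\|\hat T\|^2$, and $\Lambda=\|\hat T\|^2$. The law of $\Lambda$ then does not depend on the subsequence.
\end{proof}

\section*{Appendix B: Proof of Lemma~\ref{lem:expand}}
\begin{proof}
Let $\Sigma_0$ and $\Sigma_1$ be positive semidefinite, and let $\zeta_u\sim N(0,(1-u)\Sigma_0+u\Sigma_1)$. For a smooth function $f$ with bounded derivatives, Gaussian integration by parts gives
\[
\frac d{du}\E f(\zeta_u)=\frac12\sum_{\ell,m}(\Sigma_1-\Sigma_0)_{\ell m}\,\E\,\partial_\ell\partial_mf(\zeta_u).
\]
For (a), apply this identity to the two items, with $\Sigma_0$ the diagonal part of their covariance matrix. We obtain
\[
c_{\ell m}=\int_0^1\E[\sigma'(\zeta_{u,\ell}-b_\ell)\,\sigma'(\zeta_{u,m}-b_m)]\,du,
\]
which is positive and continuous in the parameters.

For (b), take $\Sigma_0=\Sigma^\circ$, $\Sigma_1=\Sigma$, and $f(\zeta)=\prod_\ell\sigma\{x_\ell(\zeta_\ell-b_\ell)\}$. At $u=0$ the blocks are independent. The value there is $\prod_sp_s$, and the derivative is $(\prod_sp_s)\sum_{s<t}\xi_s^\top H_{st}\xi_t$. A second application of the identity bounds the second derivative by $O(\|H\|^2)$.
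\end{proof}

\section*{Appendix C: Proof of Lemma~\ref{lem:wishart}}
\begin{proof}
The map $G\mapsto\max_{\tau_s}\tr(U_sG)$ is positively homogeneous and $\sqrt{j_s}$-Lipschitz in the Frobenius norm. It therefore suffices to couple $W$ and $G$ so that $\E\|W-kI-\sqrt k\,G\|_F\le C$. This is immediate for $k<\dim\mathcal L_s$.

For larger $k$, use the Bartlett decomposition $W=LL^\top$. The matrix $L$ is lower triangular with independent entries, where $L_{ee}^2\sim\chi^2_{k-e+1}$ and $L_{ef}\sim N(0,1)$ for $e>f$. We have
\[
\E(L_{ff}-\sqrt k)^2\le\frac{\E(L_{ff}^2-k)^2}{k}\le C.
\]
Hence $W_{ef}-\sqrt k\,L_{ef}$ for $e>f$, and $W_{ee}-L_{ee}^2$, are bounded in $L^1$. Put $G_{ef}:=L_{ef}$ for $e>f$.

By the mean central limit theorem \citep{Goldstein}, a standardized sum of $k$ independent copies of a variable with finite third moment is within $O(k^{-1/2})$ of $N(0,1)$ in the $L^1$ Wasserstein distance. We can therefore couple each $L_{ee}^2$, independently, with a variable $G_{ee}\sim N(0,2)$ so that $\E|L_{ee}^2-k-\sqrt k\,G_{ee}|\le C$.
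\end{proof}

\end{document}
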